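# Universal Sensing Graphs for Well-Conditioned Feedback Nash Equilibria of Linear-Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a feedback Nash equilibrium, each agent generally reacts to the states of all the others. We ask which of these observations can be dropped. We study general-sum linear-quadratic (LQ) games whose couplings are dominated by a weighted interaction graph with bounded total weight per agent. We assume a *regular* equilibrium: it has bounded gains, it is exponentially stabilizing, and its Riccati equations stay well conditioned when the game is replicated. We prove that a sensing graph supports approximate subgame-perfect equilibria of all such games if and only if it carries a spectral approximation of one matrix, a resolvent of the interaction graph. The two errors are polynomially related, with constants that depend only on the bounds in our assumptions. Hence, however dense the interactions, a single sensing graph with $\mathrm{poly}(1/\varepsilon)$ links per agent yields $\varepsilon$-equilibria of all these games from every state. The degree of the polynomial depends on the same bounds, and we show that such a dependence is necessary. We verify regularity for several classes, including infinite-horizon formation games whose coupling is weak or spread over many agents. On an all-to-all formation game, uniformly weighted group Lasso either keeps every link or leaves a constant incentive to deviate.

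## I. Introduction

In a dynamic game, an agent's best action depends on what its neighbors will do, and so on what their neighbors will do. Feedback Nash equilibrium policies are therefore dense even when costs and dynamics are simple. Executing them among $N$ agents takes on the order of $N^2$ sensing links.

Liu et al. [1] proposed to remove dependencies from these policies by adding a group Lasso penalty to each stage of dynamic programming. They proved that the regularized Riccati recursion stays near a stable equilibrium when the penalty is small. That guarantee does not say whether any dependency is removed. The underlying question remains: *whom must each agent observe for play to be close to equilibrium?*

We answer this question for the class of LQ games that have a given interaction graph, bounded total coupling per agent, and a regular equilibrium (Assumptions 1 and 2). Describe the interactions by a symmetric stochastic matrix $\Omega$, and put $K=(2I-\Omega)^{-1}$. The *defect* $\delta$ of a sensing graph is the spectral distance from $K$ to the matrices supported on that graph. The *gap* of a policy profile is the players' total gain from unilateral deviations, relative to $\|x\|^2$, at the worst stage and state $x$. Deviators may observe everything.

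We establish four claims.

First, the defect characterizes the sensing graphs that work. When $\delta$ is small, every game in the class has a linear profile on the sensing graph with gap $O(\delta^{2\theta})$. The exponent $\theta>0$ and the implied constant depend only on the bounds in the two assumptions. Conversely, the one-stage formation game on $\Omega$ has gap at least $\delta^2/2$, even under nonlinear policies. So a sensing graph that suffices for this one static game suffices for the whole class.

Second, every interaction graph admits a sensing graph of degree $\mathrm{poly}(1/\varepsilon)$ that gives gap $\varepsilon$ throughout the class. It can be installed before the dynamics and costs are known, and its degree does not depend on $N$. The exponent of the polynomial cannot be made independent of the assumed bounds.

Third, regularity does not require weak coupling. It holds for games of fixed horizon with uniformly invertible stage equations, and for uniformly stable optimal control problems. It also holds for infinite-horizon formation games of any fixed strength whose coupling is spread over enough agents. A slower rate holds under uniform versions of the assumptions of [1].

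Fourth, shrinking or deleting gains is not enough. On the all-to-all formation game, the regularizer of [1] keeps all links or has gap at least $1/32$. An expander of degree $k$, with *amplified* gains, has gap at most $9/k$.

## II. Related Works

### A. Noncooperative Games

The classical theory of feedback equilibria is in [2]. Mean-field and graphon methods [3], [4] give decentralized approximate equilibria by replacing other agents' states with known distributions. Such policies are not designed to work from every joint state. Subsampling has been analyzed for cooperative games with a central agent [5].

On sparse graphs, Cirant and Redaelli [6] proved decay of closed-loop LQ gains for chain-like interactions, over short horizons or under structural conditions. Open-loop equilibria are approximated by local ones in [7], [8]. These results concern graph distance, which gives no information when all agents are neighbors.

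### B. Structured Controller Design

Sparsity penalties and constraints have been applied to optimal control [9], to games [1], [10], and to estimation within games [11]. Guarantees for truncated linear-quadratic regulators (LQR) rest on spatial decay [12]–[15]. The size-independent bounds in [14], [15] assume that the graph grows subexponentially. Siami and Motee [16] applied spectral sparsification to consensus networks, whose feedback matrix is itself a Laplacian.

Our setting allows competing players, heterogeneous agents, dense interactions and arbitrary sensing graphs. Unlike [14], we bound the sum of each agent's coupling strengths, and not only operator norms.

### C. Sparse Matrix Approximation

We construct sensing graphs with the theorems of Batson, Spielman and Srivastava [17] and of Marcus, Spielman and Srivastava [18]. Functions of a random walk were sparsified in [19]. The closest precedent for universality is due to Bhattacharjee et al. [20], who showed that one expander sparsifies all positive semidefinite matrices with bounded entries. In our problem, no useful entrywise bound on the equilibrium is available.

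Our proof builds on the conjugation argument of Combes and Thomas [21]. Conjugation by diagonal weights also appears in the theory of uniform Roe algebras [22]. There, off-diagonal decay is known not to imply approximability in norm [23]. We also use trace duality for the distance to a subspace, in the tradition of Arveson's distance formula [24]. The new steps are to build matrix-valued weights from a dual certificate, and to carry them through the nonlinear Nash equations by a symmetry of the replicated game.

## III. Preliminaries

Agent $j\in[N]$ has state $x^j\in\mathbb R^{m^j}$ and control $u^j\in\mathbb R^{n^j}$. The agents are partitioned among $M$ players. The setting of [1] is $M=N$, and $M=1$ is LQR. Let $\Pi^i$ be the coordinate projection onto the states or controls of player $i$'s agents.

**Definition 1.** In an *LQ game*, the joint state follows $x_{t+1}=A_tx_t+B_tu_t$. From stage $t$, player $i$ minimizes

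$$J^i_t=\sum_{s=t}^{T}\big(x_s^\top Q^i_sx_s+u_s^\top R^i_su_s\big)+x_{T+1}^\top Q^i_{T+1}x_{T+1},$$

where $Q^i_s,R^i_s\succeq0$. The game is *stationary* if $T=\infty$, the data are constant, and there is no terminal term.

Over a finite horizon, offsets and reference trajectories can be absorbed by giving each agent a constant state coordinate.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral. The block of $X$ that maps agent $l$ to agent $j$ is $X[j,l]$. A family $Y=(Y^i)_{i\in[M]}$ is identified with its vertical *stack*, so $\|Yv\|^2=\sum_i\|Y^iv\|^2$. We write $\operatorname{own}(Y)=\sum_i\Pi^iY^i$. Then

$$\|(X^iY^iX')_i\|\le\max_i\|X^i\|\,\|Y\|\,\|X'\|,\qquad \|\operatorname{own}(Y)\|=\|(\Pi^iY^i)_i\|\le\|Y\|.\tag{1}$$

The norm of a tuple of matrices and stacks is the largest norm of a component.

**Definition 2.** A *sensing graph* is a set $\mathcal E\subseteq[N]^2$ containing every pair $(j,j)$. A feedback profile $u_t=\gamma_t(x_t)$ is *on* $\mathcal E$ if each $u^j_t$ is a Borel function of $(x^l_t)_{(j,l)\in\mathcal E}$. Its *gap* is

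$$\operatorname{gap}(\gamma)=\sup_{t,\;x\ne0}\frac1{\|x\|^2}\sum_{i=1}^M\Big(J^i_t(x;\gamma)-\inf_{\mathbf u}J^i_t(x;\mathbf u,\gamma^{-i})\Big).$$

Here play starts from $x_t=x$, and $\mathbf u$ ranges over player $i$'s control sequences. In a stationary game, deviations must make states and controls square-summable, and the gap is infinite unless $\gamma$ does so too. For a game $\mathcal G$, let $\operatorname{gap}_{\mathcal E}(\mathcal G)$ be the infimum over profiles on $\mathcal E$.

A profile with zero gap is a feedback Nash equilibrium. We call a profile with gap at most $\varepsilon$ an *$\varepsilon$-equilibrium*. Regrets are summed, so when each state has order one, the regret per agent is $O(\varepsilon)$ on average.

For $u_t=-P_tx_t$, put $F_t=A_t-B_tP_t$ and $\Xi^i_t=R^i_tP_t-B_t^\top Z^i_{t+1}F_t$. The coupled Riccati equations [2] are

$$\operatorname{own}(\Xi_t)=0,\qquad Z^i_t-Q^i_t-P_t^\top R^i_tP_t-F_t^\top Z^i_{t+1}F_t=0.\tag{2}$$

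For finite $T$, set $Z_{T+1}=Q_{T+1}$. In a stationary game, $P$ and $Z$ are constant. The first equation is the system $S_tP_t=Y_t$ of [1], with

$$S_t=\sum_i\Pi^i\big(R^i_t+B_t^\top Z^i_{t+1}B_t\big),\qquad Y_t=\sum_i\Pi^iB_t^\top Z^i_{t+1}A_t.$$

## IV. Approach

Section IV-A states the assumptions, and Section IV-B gives the construction. Section IV-C contains the main theorem. Section IV-D gives sufficient conditions for regularity. All proofs are in the Appendix.

### A. Interaction Graphs and Regular Equilibria

Fix $L\ge2$ and $\kappa\ge1$. An *interaction graph* is a symmetric, nonnegative $N\times N$ matrix $\Omega$ with unit row sums.

**Assumption 1.** We have $m^j\le L$ and $\Pi^iR^i_t\Pi^i\succeq\Pi^i/L$. Each $D\in\{A_t,B_t,Q_t,R_t\}$ satisfies

$$\sum_i\|D^i[j,j]\|\le L,\qquad\sum_i\|D^i[j,l]\|\le L\,\Omega_{jl}\quad(j\ne l),\tag{3}$$

where $A_t$ and $B_t$ are families with one member.

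This bounds each agent's total coupling, but not its number of neighbors. It covers lattices, mean-field interactions, and mixtures of strong and weak links, with arbitrary signs.

The *$d$-fold game* replaces each data matrix $X$ by $X\otimes I_d$. Every agent then runs $d$ copies of its subsystem, as when a game on a line is played in $\mathbb R^d$. A solution of (2) gives the solution $(P\otimes I_d,Z\otimes I_d)$ of the $d$-fold game. With the factors $I_d$ suppressed, the Jacobian of (2) there is

$$\mathcal J_d(\Delta P,\Delta Z)=\begin{pmatrix}S_t\Delta P_t-\sum_i\Pi^iB_t^\top\Delta Z^i_{t+1}F_t\\[3pt]\big(\Delta Z^i_t-F_t^\top\Delta Z^i_{t+1}F_t-\Delta P_t^\top\Xi^i_t-\Xi^{i\top}_t\Delta P_t\big)_i\end{pmatrix}_t.\tag{4}$$

The perturbations are arbitrary real matrices of the enlarged size, with each $\Delta Z^i_t$ symmetric. We set $\Delta Z_{T+1}=0$ for finite $T$ and take constant perturbations in a stationary game.

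**Assumption 2.** The equations (2) have a solution such that:

- (a) $\|P_t\|\le L$ and $\|F_{s-1}\cdots F_t\|\le L(1-1/L)^{s-t}$ for all $s\ge t$;
- (b) $\mathcal J_d$ is invertible and $\|\mathcal J_d^{-1}\|\le\kappa$ for every $d\ge1$.

We call such a solution *regular*. Part (b) says that the equilibrium responds moderately to perturbations, including those that mix copies. It asks more than nondegeneracy at $d=1$, in the way that a completely bounded norm [25] differs from an operator norm. It does not refer to sparsity, uniqueness or weak coupling.

Let $\mathfrak G(\Omega,L,\kappa)$ be the class of games satisfying both assumptions.

### B. Sparse Policies by Spectral Projection

Let $\operatorname{dist}_{\mathcal E}(X)$ be the spectral distance from $X$ to the matrices whose blocks vanish outside $\mathcal E$.

**Definition 3.** The *defect* of $\mathcal E$ is $\delta_\Omega(\mathcal E)=\operatorname{dist}_{\mathcal E}(K)$, where

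$$K=(2I-\Omega)^{-1}=\sum_{r\ge0}2^{-r-1}\Omega^r.$$

Row $j$ of $K$ is the law of the endpoint of a random walk from $j$ that stops with probability $1/2$ before each step.

The construction has three steps. Choose $\mathcal E$ with small defect, using $\Omega$ alone. Obtain the equilibrium gains $P_t$ from (2). Then solve the semidefinite program

$$\hat P_t\in\arg\min\big\{\|X-P_t\|:\ X[j,l]=0\text{ for }(j,l)\notin\mathcal E\big\}.\tag{5}$$

Unlike truncation, (5) can enlarge a retained block, so that one observed agent stands in for many unobserved ones.

### C. Characterization of Sensing Graphs

Below, $c$ is a sufficiently large absolute constant and

$$\theta=L^{-c}\kappa^{-2}.$$

The first lemma is the main technical step.

**Lemma 1.** Under Assumptions 1 and 2, every sensing graph satisfies

$$\operatorname{dist}_{\mathcal E}(P_t)\le3L\,\delta_\Omega(\mathcal E)^\theta\quad\text{for all }t.$$

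To prove it, we take a dual certificate that $P_t$ is far from the matrices on $\mathcal E$. From it we build weights that separate the two sides of the certificate by a factor of order $1/\delta$. A small power of these weights barely changes the data. It also defines a symmetry of the replicated equations, so by regularity it barely changes the equilibrium. This bounds the value of the certificate.

**Lemma 2.** There is an absolute constant $c_0$ with the following property. Let Assumptions 1 and 2(a) hold, and suppose $\sup_t\|\hat P_t-P_t\|\le\eta\le L^{-c_0}$. Then $u_t=-\hat P_tx_t$ is exponentially stabilizing and has gap at most $L^{c_0}\eta^2$.

The converse uses the *one-stage formation game* $\mathcal F_\Omega$. It has $M=N$ scalar agents, dynamics $x_2=x_1+u$, and costs

$$J^i=(u^i)^2+\sum_j\Omega_{ij}(x^i_2-x^j_2)^2.$$

**Theorem 1.** Let $\Omega$ be any interaction graph, let $\mathcal E$ be any sensing graph, and put $\delta=\delta_\Omega(\mathcal E)$.

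1. Suppose $\delta^\theta\le L^{-c}$. For every game in $\mathfrak G(\Omega,L,\kappa)$, the profile (5) is exponentially stabilizing and has gap at most $L^c\delta^{2\theta}$.
2. The game $\mathcal F_\Omega$ belongs to $\mathfrak G(\Omega,2,13)$, and
$$\delta^2/2\le\operatorname{gap}_{\mathcal E}(\mathcal F_\Omega)\le9\delta^2.$$

**Corollary 1.** For any sequence of pairs $(\Omega_\nu,\mathcal E_\nu)$, of any sizes, the following are equivalent:

1. $\delta_{\Omega_\nu}(\mathcal E_\nu)\to0$.
2. $\operatorname{gap}_{\mathcal E_\nu}(\mathcal F_{\Omega_\nu})\to0$.
3. For all fixed $L$ and $\kappa$, $\operatorname{gap}_{\mathcal E_\nu}(\mathcal G)\to0$ uniformly over $\mathcal G\in\mathfrak G(\Omega_\nu,L,\kappa)$.

Sensor selection for the whole class thus reduces to sparsifying one stochastic matrix, for which known tools suffice.

**Lemma 3.** Let $\Omega$ be an interaction graph, $k\ge1$ an integer, and $\delta\in(0,1)$.

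1. There is a sensing graph $\mathcal E_k$ of defect at most $7k^{-1/4}$ in which each agent observes at most $k$ others and is observed by at most $7k$ others.
2. A sensing graph of defect at most $\delta$ with $O(N/\delta^2)$ links can be found in deterministic polynomial time.
3. Suppose each agent observes $k$ independent samples from its row of $K$. Then the defect exceeds $\delta$ with probability at most $2Ne^{-k\delta^2/4}$.

**Corollary 2.** Let $\varepsilon\in(0,1]$ and

$$k\ge7^4\,(L^{2c}/\varepsilon)^{2/\theta}.$$

Then every game in $\mathfrak G(\Omega,L,\kappa)$ has a linear, exponentially stabilizing $\varepsilon$-equilibrium on $\mathcal E_k$. This graph depends only on $\Omega$ and $k$.

**Remark 1.** Lemma 2 allows time-varying gains even in a stationary game. The sensing graph may therefore follow any fixed schedule, provided each graph in it has small defect.

### D. Sufficient Conditions for Regularity

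**Proposition 1.** Let Assumption 1 hold.

1. If $T<\infty$ and $\|S_t^{-1}\|\le L$ for all $t$, then the game lies in $\mathfrak G(\Omega,L',\kappa)$, where $L'$ and $\kappa$ depend only on $L$ and $T$.
2. If $M=1$, then Assumption 2(a) implies Assumption 2(b) with $\kappa=L^{O(1)}$, for any horizon.

Liu et al. [1] assume that $S_t$ is invertible and that the Riccati recursion converges to a stable fixed point. Uniform versions of these assumptions also give a bound independent of $N$, with no hypothesis on replicated games.

**Corollary 3.** Consider constant data and a terminal cost satisfying Assumption 1. Let $P^*$ solve the stationary equations and satisfy Assumption 2(a). Suppose the backward recursion satisfies, for all $-\infty<t\le T$,

$$\|S_t^{-1}\|\le L,\qquad\|Z_t\|\le L,\qquad\|P_t-P^*\|\le L(1-1/L)^{T-t}.$$

Then there are $c_L,\delta_L>0$, depending only on $L$, such that the stationary game has

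$$\operatorname{gap}_{\mathcal E}\le(\log1/\delta)^{-c_L}$$

whenever $0<\delta\le\delta_L$ and $\mathcal E$ has defect at most $\delta$.

## V. Examples

### A. Multi-Robot Formation Games

#### 1) Regularity over an infinite horizon

Consider a stationary game with $M=N$ and $m^j\le L$. Let $A$ and $B$ be block diagonal with norm at most $L$, and suppose some gain satisfies the bounds in Assumption 2(a). Player $i$ has stage cost

$$x^{i\top}Q_0^ix^i+u^{i\top}R^i_0u^i+w\sum_j\Omega_{ij}\|H^ix^i-H^jx^j\|^2,$$

where $I/L\preceq Q^i_0,R^i_0\preceq LI$, $\|H^j\|\le1$ and $0\le w\le L$. The robots may all be different. Define

$$\omega=w\max_j\Big(\sum_{l\ne j}\Omega_{jl}^2\Big)^{1/2}.$$

**Proposition 2.** There is an absolute constant $c_1$ such that, if $\omega\le L^{-c_1}$, this game lies in $\mathfrak G(\Omega,L^{c_1},L^{c_1})$. In particular, a stabilizing feedback Nash equilibrium exists.

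The condition holds for weak coupling on any graph. It also holds for any fixed $w$ when the individual weights $\Omega_{jl}$ are small. For all-to-all coupling, $\omega\le w/\sqrt N$.

#### 2) Comparison with group Lasso

**Proposition 3.** Consider $\mathcal F_\Omega$ with $\Omega=\mathbf 1\mathbf 1^\top/N$ and $N\ge2$.

1. For every $\lambda\ge0$, the minimizer of the objective used in [1],
$$\tfrac12\|S\hat P-Y\|_F^2+\lambda\sum_{j\ne l}|\hat P_{jl}|,$$
either uses all $N(N-1)$ links or has gap at least $1/32$.
2. Suppose each agent observes at most $N/16$ others and $|\hat P_{jl}|\le|P_{jl}|$ for $j\ne l$. Then $\hat P$ has gap at least $1/128$.
3. Let $W$ be the adjacency matrix of a $k$-regular graph whose nontrivial eigenvalues have modulus at most $3\sqrt k$. Then $\hat P=(I-W/k)/2$ has gap at most $9/k$.

For fixed $k\ge3$, large random $k$-regular graphs satisfy the last condition with high probability [26].

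### B. A Game That Requires a Large Exponent

The exponent in Corollary 2 cannot be replaced by an absolute constant.

**Proposition 4.** Let $w\ge1$ and $0<\varepsilon\le1/(120w^3)$. There are an interaction graph $\Omega$ and a one-stage game in $\mathfrak G(\Omega,6w,29w)$ with the following property. In every $\varepsilon$-equilibrium, linear or not, more than half of the agents each observe more than

$$\tfrac14\,(16w^3\varepsilon)^{-w/3}$$

other agents.

## VI. Conclusion

For LQ games with bounded total coupling per agent and a regular equilibrium, one static formation game determines which sensing graphs suffice for the whole class. A number of links per agent independent of $N$ then gives approximate equilibrium from every state.

The exponent is not sharp: our upper bound is polynomial in $L$ and $\kappa$, and our lower bound is linear when both grow together. The graph with bounded maximum degree comes from an existence theorem. The efficient constructions bound only the average degree or lose a factor $\log N$. We assume exact observations and prove nothing for non-LQ games. Whether the defect governs those settings is open.

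## Appendix

Throughout, $C\ge1$ is bounded by an absolute power of $L$ and may change between occurrences. A term $O(\eta)$ in a matrix identity has norm at most $C\eta$. For an identity indexed by players, this is the norm of the stack. We use three elementary facts.

**(F1)** If $\|F_{s-1}\cdots F_t\|\le L\rho^{s-t}$ for all $s\ge t$ and $\sup_t\|\hat F_t-F_t\|\le\eta$, then expanding the product gives $\|\hat F_{s-1}\cdots\hat F_t\|\le L(\rho+L\eta)^{s-t}$.

**(F2)** By (3) and Schur's test, $A_t,B_t,Q_t,R_t$ have norm at most $2L$. Under Assumption 2(a), iterating the second equation in (2) gives $Z^i_t\succeq0$ and $\|Z_t\|\le C$.

**(F3)** Let $\mathcal R(X;\mathcal D)$ denote the left sides of (2), with unknowns $X=(P,Z)$ and data $\mathcal D$. It is a polynomial of degree five. Each term is built from products, transposes of $A$, $B$ or $P$, and the operations in (1). So its first two derivatives are bounded by $C$ on any ball of radius $L^{O(1)}$ about zero. This holds for every $d$-fold game, with real or complex entries. The symbol $\top$ never includes complex conjugation.

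### Proof of Lemma 1

#### Step 1: A dual certificate

We may assume $\operatorname{dist}_{\mathcal E}(P_t)>0$. The nuclear norm is dual to the spectral norm. Hence there is a matrix $\Phi$ of nuclear norm one, with zero blocks on $\mathcal E$, such that $\operatorname{tr}(\Phi^\top P_t)=\operatorname{dist}_{\mathcal E}(P_t)$.

A singular value decomposition gives $\Phi=ab^\top$, where $a$ and $b$ have some number $d$ of columns. Writing $a_j,b_j$ for the rows belonging to agent $j$, we obtain

$$\|a\|_F=\|b\|_F=1,\qquad a_jb_l^\top=0\ \text{ for }(j,l)\in\mathcal E,\qquad\operatorname{tr}(a^\top P_tb)=\operatorname{dist}_{\mathcal E}(P_t).\tag{6}$$

Read row by row, $a$ and $b$ are unit vectors in the control and state spaces of the $d$-fold game. The last quantity in (6) is then $\langle a,(P_t\otimes I_d)b\rangle$.

#### Step 2: Weights that barely change the data

Let $s_j>0$ be scalars and $G_j\succ0$ be real $d\times d$ matrices such that

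$$\sum_l\Omega_{jl}s_l\le2s_j,\qquad\sum_l\Omega_{jl}G_l\preceq2G_j\qquad\text{for all }j.\tag{7}$$

Put $\Gamma_j=G_j/s_j$. Let $\Gamma$ act on the states or controls of the $d$-fold game as $\bigoplus_jI\otimes\Gamma_j$. We claim that every family $D$ satisfying (3) obeys

$$\big\|(\Gamma^\tau D^i\Gamma^{-\tau}-D^i)_i\big\|\le8L|\tau|\qquad\text{for }|\tau|\le\tfrac12,\tag{8}$$

where $D^i$ stands for $D^i\otimes I_d$.

Diagonal blocks commute with $\Gamma$, so we may assume they vanish. Let $\mu^i_{jl}=\|D^i[j,l]\|$ and $f(z)=(\Gamma^zD^i\Gamma^{-z})_i$. The blocks of $f(-1/2)$ are

$$D^i[j,l]\otimes(s_j/s_l)^{1/2}G_j^{-1/2}G_l^{1/2}.$$

For vectors $y=(y^i_j)$ and $v=(v_l)$, the Cauchy–Schwarz inequality gives

$$|\langle y,f(-\tfrac12)v\rangle|^2\le\Big(\sum_{i,j,l}\mu^i_{jl}\|G_l^{1/2}G_j^{-1/2}y^i_j\|^2\Big)\Big(\sum_{i,j,l}\mu^i_{jl}\frac{s_j}{s_l}\|v_l\|^2\Big).$$

In the first factor, use $\mu^i_{jl}\le L\Omega_{jl}$ and sum over $l$. In the second, use $\sum_i\mu^i_{jl}\le L\Omega_{lj}$ and sum over $j$. By (7), the factors are at most $2L\|y\|^2$ and $2L\|v\|^2$. In the same way,

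$$|\langle y,f(\tfrac12)v\rangle|^2\le\Big(\sum_{i,j,l}\mu^i_{jl}\frac{s_l}{s_j}\|y^i_j\|^2\Big)\Big(\sum_{i,j,l}\mu^i_{jl}\|G_j^{1/2}G_l^{-1/2}v_l\|^2\Big)\le4L^2\|y\|^2\|v\|^2.$$

Imaginary powers of $\Gamma$ are unitary. So the entire function $f$ is bounded on the strip $|\operatorname{Re}z|\le1/2$, with norm at most $2L$ on its boundary. The three-lines theorem gives $\|f\|\le2L$ on the strip. Schwarz's lemma, applied to $f-f(0)$ on the disc of radius $1/2$, proves (8).

#### Step 3: The same weights barely change the equilibrium

We claim that every weight from Step 2 satisfies

$$\|\Gamma^{-\theta}(P_t\otimes I_d)\Gamma^{\theta}\|\le L+1.\tag{9}$$

Let $\pi=\frac12\begin{pmatrix}1&-\mathrm i\\\mathrm i&1\end{pmatrix}$. This is an orthogonal projection on $\mathbb C^2$, and $\pi^\top=I-\pi$. On the $2d$-fold state and control spaces, define

$$U_\tau=\Gamma^\tau\otimes\pi+\Gamma^{-\tau}\otimes(I-\pi),\qquad0\le\tau\le\tfrac12.$$

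Then $U_\tau^\top=U_\tau^{-1}$, and $U_\tau$ commutes with every $\Pi^i$. Conjugation by $U_\tau$ therefore respects products, transposes and $\operatorname{own}$.

Conjugate every matrix in the $2d$-fold data and solution by $U_\tau$, and call the results $\mathcal D(\tau)$ and $X(\tau)$. It follows that

$$\mathcal R(X(\tau);\mathcal D(\tau))=0,$$

and that the value matrices in $X(\tau)$ are complex symmetric. For any matrix $Y$ of the $d$-fold game,

$$U_\tau(Y\otimes I_2)U_\tau^{-1}=\Gamma^\tau Y\Gamma^{-\tau}\otimes\pi+\Gamma^{-\tau}Y\Gamma^\tau\otimes(I-\pi).\tag{10}$$

This is an orthogonal direct sum, so (8) gives $\|\mathcal D(\tau)-\mathcal D(0)\|\le8L\tau$.

Put $\Delta=X(\tau)-X(0)$. While $\|\Delta\|\le1$, Taylor's theorem and (F3) give

$$\|\mathcal J_{2d}\Delta\|\le C_*(\tau+\|\Delta\|^2)$$

for some $1\le C_*\le L^{O(1)}$, where $\mathcal J_{2d}$ is extended complex-linearly. Apply Assumption 2(b) to the real and imaginary parts. With $r=1/(4\kappa C_*)$, this yields

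$$\|\Delta\|\le2\kappa C_*(\tau+\|\Delta\|^2)=\frac{\tau+\|\Delta\|^2}{2r}.$$

Thus $\|\Delta\|=r$ forces $\tau\ge r^2$. Since $\Delta$ is continuous in $\tau$ and vanishes at $\tau=0$, we have $\|\Delta\|<r\le1$ for all $\tau<r^2$. For large $c$ this range includes $\tau=\theta$, and (10) gives (9).

#### Step 4: Weights adapted to the certificate

Fix $\eta>0$. With $a,b$ from (6), put

$$\alpha_j=a_j^\top a_j,\qquad\beta_j=b_j^\top b_j,\qquad h_j=(\|a_j\|_F^2+\|b_j\|_F^2)^{1/2},$$

and define

$$s_j=\sum_lK_{jl}h_l+\eta,\qquad G_j=\sum_lK_{jl}\frac{\beta_l}{s_l}+\eta I.$$

These satisfy (7), because $\Omega K=2K-I$. Since $K_{jj}\ge1/2$, we also have

$$s_j\ge h_j/2,\qquad G_j\succeq\beta_j/(2s_j).\tag{11}$$

We first bound the weight of $a$. By definition,

$$\langle a,\Gamma a\rangle=\sum_{j,l}K_{jl}\operatorname{tr}\Big(\frac{\alpha_j}{s_j}\frac{\beta_l}{s_l}\Big)+\eta\sum_j\frac{\|a_j\|_F^2}{s_j}.$$

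For $(j,l)\in\mathcal E$, we have $\operatorname{tr}(\alpha_j\beta_l)=\|a_jb_l^\top\|_F^2=0$. So in the first sum we may subtract from $K$ any matrix supported on $\mathcal E$. Choose it so that the difference has norm $\delta=\delta_\Omega(\mathcal E)$.

By (11), $\|\alpha_j/s_j\|_F\le2\|a_j\|_F$ and $\|\beta_l/s_l\|_F\le2\|b_l\|_F$. The first sum is a bilinear form in these two families, each of total Frobenius norm at most $2$. Therefore

$$\langle a,\Gamma a\rangle\le4\delta+2\eta\sqrt N.\tag{12}$$

Next, $G_l^{-1/2}\beta_lG_l^{-1/2}$ has rank at most $m^l\le L$, and norm at most $2s_l$ by (11). Since $\|K\|=1$ and $\|h\|=\sqrt2$,

$$\langle b,\Gamma^{-1}b\rangle=\sum_ls_l\operatorname{tr}(\beta_lG_l^{-1})\le2L\sum_ls_l^2\le2L(\sqrt2+\eta\sqrt N)^2.\tag{13}$$

Combine (6) and (9), and apply Jensen's inequality to the concave function $x^{2\theta}$:

$$\operatorname{dist}_{\mathcal E}(P_t)\le(L+1)\|\Gamma^\theta a\|\,\|\Gamma^{-\theta}b\|\le(L+1)\big(\langle a,\Gamma a\rangle\langle b,\Gamma^{-1}b\rangle\big)^\theta.$$

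Insert (12) and (13), and let $\eta\to0$. The result is $(L+1)(16L\delta)^\theta$. For large $c$ we have $(16L)^\theta\le2$, so this is at most $3L\delta^\theta$. ∎

### Proof of Lemma 2

Put $\hat F_t=A_t-B_t\hat P_t$. By (F1), products of these matrices are bounded by $L(1-1/(2L))^{s-t}$ when $\eta\le1/(4L^3)$. Let $\hat Z^i_t\succeq0$ be the cost-to-go matrices of $\hat P$. Subtracting the two cost recursions gives

$$\hat Z^i_t-Z^i_t=\hat F_t^\top(\hat Z^i_{t+1}-Z^i_{t+1})\hat F_t+O(\eta).$$

Iteration yields $\|\hat Z_t-Z_t\|\le C\eta$. By the first equation in (2),

$$\Psi_t:=\sum_i\Pi^i\big(R^i_t\hat P_t-B_t^\top\hat Z^i_{t+1}\hat F_t\big)=O(\eta).$$

Fix a starting stage and a state $x$, and let $\hat{\mathbf x}$ be the trajectory under $\hat P$. A deviation by player $i$ has the form $u_s=-\hat P_sx_s+v_s$, where $v_s=\Pi^iv_s$ and $\mathbf v=(v_s)$ is square-summable. Telescoping $x_s^\top\hat Z^i_sx_s$ along the deviated trajectory $\mathbf x$ shows that player $i$'s cost changes by

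$$\sum_s\Big(v_s^\top(R^i_s+B_s^\top\hat Z^i_{s+1}B_s)v_s-2v_s^\top\Pi^i\Psi_sx_s\Big).$$

Use $\ell^2$ norms for sequences. Stability gives $\|\hat{\mathbf x}\|\le C\|x\|$ and $\|\mathbf x-\hat{\mathbf x}\|\le C\|\mathbf v\|$. Once $C\eta\le1/(2L)$, the change in cost is therefore at least

$$\Big(\frac1L-C\eta\Big)\|\mathbf v\|^2-2\|\mathbf v\|\,\|\Pi^i\Psi\hat{\mathbf x}\|\ge-2L\|\Pi^i\Psi\hat{\mathbf x}\|^2.$$

Summing over players bounds the total regret by $2L\|\Psi\hat{\mathbf x}\|^2\le C\eta^2\|x\|^2$. ∎

### Proof of Theorem 1 and Corollary 1

Part 1 follows from Lemmas 1 and 2 with $\eta=3L\delta^\theta$, for large $c$. Part 2 uses the following lemma.

**Lemma 4.** Consider a game satisfying Assumption 1 with $M=N$ scalar agents, $T=1$, $A=B=I$, $Q_1=0$ and $R^i=\Pi^i$. Suppose $S=I+\operatorname{own}(Q_2)$ satisfies $\|S^{-1}\|\le1$, and put $\sigma=\max_iS_{ii}$. Then $P=I-S^{-1}$ is regular with constants $L$ and $\kappa=5+4L$, and

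$$\operatorname{dist}_{\mathcal E}(P)^2/\sigma\le\operatorname{gap}_{\mathcal E}\le\|S\|^2\operatorname{dist}_{\mathcal E}(P)^2.$$

The gap of a linear profile $\hat P$ satisfies the same bounds with $\|\hat P-P\|$ in place of $\operatorname{dist}_{\mathcal E}(P)$.

*Proof.* Here $Y=S-I$, so $P=I-S^{-1}$ and $F=S^{-1}$. Thus $\|P\|\le2$ and $\|F\|\le1$, which gives Assumption 2(a). The stacks $(\Xi^i)_i$ and $(\Xi^{i\top})_i$ have norm at most $2+2L$. Solving (4) first for $\Delta P$ and then for $\Delta Z$ gives $\|\mathcal J_d^{-1}\|\le5+4L$.

Player $i$'s cost is quadratic in $u^i$, with leading coefficient $S_{ii}\ge1$ and derivative $2(S(u+Px))_i$. So the total regret at $(x,u)$ is

$$\sum_i\frac{(S(u+Px))_i^2}{S_{ii}}.$$

This proves the upper bound and the claims for linear profiles. It also shows that any profile $\gamma$ with finite gap $\varepsilon$ satisfies

$$\|\gamma(x)+Px\|\le\sqrt{\sigma\varepsilon}\,\|x\|\qquad(x\ne0).$$

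Suppose $\gamma$ is on $\mathcal E$ and $\operatorname{dist}_{\mathcal E}(P)>0$. Take $a,b$ as in (6) and a standard Gaussian vector $g\in\mathbb R^d$. Set $x=bg$ and $y=ag$. By (6), $y_j$ is uncorrelated with the states that agent $j$ observes, and hence independent of them. So $\mathbb E[y^\top\gamma(x)]=0$. Since $\mathbb E\|x\|^2=\mathbb E\|y\|^2=1$,

$$\operatorname{dist}_{\mathcal E}(P)=\mathbb E\big[y^\top(Px+\gamma(x))\big]\le\sqrt{\sigma\varepsilon}.\qquad∎$$

For $\mathcal F_\Omega$, we have $Q^i_2=\sum_j\Omega_{ij}(e_i-e_j)(e_i-e_j)^\top$. Assumption 1 holds with $L=2$, and $S=2I-\Omega$. Thus $\|S^{-1}\|=1$, $\|S\|\le3$, $\sigma\le2$ and $P=I-K$. Since $\mathcal E$ contains the diagonal, $\operatorname{dist}_{\mathcal E}(P)=\delta$. Lemma 4 gives part 2.

In Corollary 1, part 1 of the theorem gives $1\Rightarrow3$, and part 2 gives $3\Rightarrow2\Rightarrow1$. ∎

### Proof of Lemma 3 and Corollary 2

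Let each agent $j$ draw $k$ independent samples from row $j$ of $K$. Let $\tilde K_{jl}$ be the fraction of these samples equal to $l$.

*Part 1.* We use [18, Thm. 1.4]. It concerns independent, finitely supported random vectors $v_r$ with $\sum_r\mathbb Ev_rv_r^\top=I$ and $\mathbb E\|v_r\|^2\le1/k$. It states that $\|\sum_rv_rv_r^\top\|\le(1+k^{-1/2})^2$ with positive probability.

To a sample $l$ drawn by $j$, associate the vector $(e_j,e_l)/\sqrt{2k}\in\mathbb R^{2N}$. The expected sum of the outer products is

$$\tfrac12\begin{pmatrix}I&K\\K&I\end{pmatrix}\preceq I.$$

Complete it to $I$ with deterministic vectors of squared norm at most $1/k$. Let $D$ be the diagonal matrix of column sums of $\tilde K$, and put $\eta=6k^{-1/2}$. The theorem gives an outcome with

$$\begin{pmatrix}0&\tilde K-K\\(\tilde K-K)^\top&D-I\end{pmatrix}\preceq\eta I.$$

The lower right block gives $D\preceq7I$, so each agent is sampled at most $7k$ times. Since $D\succeq0$, the Schur complement gives $\|\tilde K-K\|^2\le\eta(1+\eta)\le42k^{-1/2}$. Take $\mathcal E_k$ to be the support of $\tilde K$ together with the diagonal.

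*Part 2.* The matrix $\mathcal L=I-K$ is a weighted graph Laplacian of norm at most one. By [17], one can compute in deterministic polynomial time a Laplacian $\tilde{\mathcal L}$ with $O(N/\delta^2)$ edges such that $(1-\delta)\mathcal L\preceq\tilde{\mathcal L}\preceq(1+\delta)\mathcal L$. Then $I-\tilde{\mathcal L}$ is within $\delta$ of $K$.

*Part 3.* The matrix $\tilde K-K$ is a sum of independent centered matrices $X_r$ of norm at most $2/k$. Both $\sum_r\mathbb EX_rX_r^\top$ and $\sum_r\mathbb EX_r^\top X_r$ are at most $I/k$. The matrix Bernstein inequality [27, Thm. 1.6] gives

$$\Pr\big(\|\tilde K-K\|\ge\delta\big)\le2N\exp\Big(-\frac{\delta^2/2}{1/k+2\delta/(3k)}\Big)\le2Ne^{-k\delta^2/4}.$$

For Corollary 2, part 1 gives $\delta_\Omega(\mathcal E_k)^{2\theta}\le\varepsilon L^{-2c}$. Now apply Theorem 1. ∎

### Proof of Proposition 1 and Corollary 3

*Part 1.* Backward induction in (2), using $P_t=S_t^{-1}Y_t$, bounds all $P_t$, $F_t$ and $Z_t$ in terms of $L$ and $T$. Assumption 2(a) follows with a larger constant. The system (4) is triangular: $\Delta Z_{t+1}$ determines $\Delta P_t$ through $S_t^{-1}\otimes I_d$, and these determine $\Delta Z_t$. By (1), the bound at each step is independent of $d$ and $N$.

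*Part 2.* For one player, (2) gives $\Xi_t=0$, and $S_t\succeq I/L$. Stability bounds $\Delta Z$ from the second row of (4). The first row then bounds $\Delta P$.

*Corollary 3.* The matrices $P_t,F_t,Z_t,S_t^{-1}$ are bounded by $C$. By the argument for part 1, the last $\tau$ stages form a game in $\mathfrak G(\Omega,C^\tau,C^\tau)$. Apply Lemma 1 to its first gain. For some $C_2\ge2$ depending only on $L$,

$$\operatorname{dist}_{\mathcal E}(P^*)\le C_2^\tau\,\delta^{C_2^{-\tau}}+L(1-1/L)^{\tau-1}.$$

Put $\ell=\log(1/\delta)$, and take the largest integer $\tau$ with $C_2^\tau\le\sqrt\ell$. The first term is at most $\sqrt\ell\,e^{-\sqrt\ell}$. For large $\ell$, the second is bounded by a negative power of $\ell$. Lemma 2 completes the proof. ∎

### Proof of Proposition 2

Assumption 1 holds with $3L$ in place of $L$. We construct an approximate solution of (2), bound its inverse Jacobians, and correct it.

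#### Step 1: A comparison regulator

Put $\bar Q=\operatorname{own}(Q)$ and $\bar R=\sum_iR^i$. Since $\Omega$ is symmetric, so is $\bar Q$, and $I/L\preceq\bar Q\preceq3LI$. Let $\bar Z$ and $P$ be the optimal value matrix and gain of the LQR problem $(A,B,\bar Q,\bar R)$. Put $F=A-BP$ and $\bar S=\bar R+B^\top\bar ZB$. Then

$$\bar Z=\bar Q+A^\top\bar ZF,\qquad\bar RP=B^\top\bar ZF,\qquad\bar SP=B^\top\bar ZA.\tag{14}$$

The assumed stabilizing gain gives $\|\bar Z\|\le C$, and so $\|P\|\le C$. Also $\bar Z-F^\top\bar ZF\succeq I/L$, which gives $\|F^r\|\le C(1-1/C)^r$.

If $\bar Q'$ obeys the same bounds as $\bar Q$, then $\bar Q'\preceq(1+L\|\bar Q'-\bar Q\|)\bar Q$, and conversely. The optimal value matrices obey the same inequalities. Hence $\bar Z$ and $P$ are $C$-Lipschitz in $\bar Q$.

Conjugation by the reflection $I-2\Pi^i$ fixes $A$, $B$ and $\bar R$, and moves $\bar Q$ by at most $2\omega$. It therefore moves $P$ by $O(\omega)$, so for every $i$,

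$$\|\Pi^iP-P\Pi^i\|\le C\omega,\qquad\|\Pi^iF-F\Pi^i\|\le C\omega.\tag{15}$$

Let $P_0$ and $F_0=A-BP_0$ be the block-diagonal parts of $P$ and $F$. By (1) and (15), every stack $Y$ satisfies

$$\sum_i\Pi^iP^\top Y^i=P_0^\top\operatorname{own}(Y)+O(\omega\|Y\|).\tag{16}$$

Each matrix $\Pi^iF\Pi^i+(I-\Pi^i)F(I-\Pi^i)$ is within $C\omega$ of $F$. For small $\omega$, (F1) then gives $\|F_0^r\|\le C(1-1/C)^r$.

#### Step 2: An approximate solution

Let $Z^i$ solve $Z^i=Q^i+P^\top R^iP+F^\top Z^iF$. Then $\|Z\|\le C$. Define $\Xi^i$ as in Section III, and put $\Lambda=\operatorname{own}(Z)$.

From the form of the costs,

$$\sum_i\|(I-\Pi^i)Q^ix\|^2\le2w^2\sum_{i\ne j}\Omega_{ij}^2\big(\|x^i\|^2+\|x^j\|^2\big)\le4\omega^2\|x\|^2.$$

Together with (15) and $R^i=\Pi^iR^i$, this shows that $V^i=(I-\Pi^i)Z^i$ satisfies $V^i=F^\top V^iF+O(\omega)$. Thus $\|V\|\le C\omega$.

The equation for $Z^i$ can also be written as

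$$Z^i=Q^i+A^\top Z^iF+P^\top\Xi^i.$$

By (14), $\operatorname{own}(\Xi)=-B^\top(\Lambda-\bar Z)F$. Applying $\operatorname{own}$ to the last display and using (14) and (16) gives

$$\Lambda-\bar Z=F_0^\top(\Lambda-\bar Z)F+O(\omega).$$

So $\Lambda=\bar Z+O(\omega)$ and $\operatorname{own}(\Xi)=O(\omega)$. Since $(I-\Pi^i)\Xi^i=-B^\top V^iF$, the whole stack satisfies $\|\Xi\|\le C\omega$. In particular, $(P,Z)$ solves (2) up to an error $O(\omega)$.

#### Step 3: The Jacobian

Fix $d$ and evaluate (4) at $(P,Z)$. The preceding bounds, including (16), hold in the $d$-fold game. For $\Delta=(\Delta P,\Delta Z)$, put

$$e=\|\mathcal J_d\Delta\|+\omega\|\Delta\|,\qquad\Delta\Lambda=\operatorname{own}(\Delta Z),$$

$$\Delta\Xi^i=(R^i+B^\top Z^iB)\Delta P-B^\top\Delta Z^iF.$$

The first row of (4) is $\operatorname{own}(\Delta\Xi)$, which is thus $O(e)$. Since $S=\bar S+O(\omega)$,

$$\Delta P=\bar S^{-1}B^\top\Delta\Lambda F+O(e).\tag{17}$$

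Using $\|\Xi\|\le C\omega$, the second row rearranges to

$$\Delta Z^i=A^\top(\Delta Z^iF-Z^iB\Delta P)+P^\top\Delta\Xi^i+O(e).$$

Apply $\operatorname{own}$ and use (16). Then use (17) and the last identity in (14). This gives

$$\Delta\Lambda=A^\top(\Delta\Lambda F-\bar ZB\Delta P)+O(e)=F^\top\Delta\Lambda F+O(e).$$

Stability gives $\Delta\Lambda=O(e)$, and (17) gives $\Delta P=O(e)$. The second row of (4) then gives $\|\Delta Z\|\le Ce$. Hence $\|\Delta\|\le C\|\mathcal J_d\Delta\|+C\omega\|\Delta\|$. For small $\omega$, we conclude that $\|\mathcal J_d^{-1}\|\le C$ for all $d$.

#### Step 4: Correction

By (F3), for small $\omega$ the map $X\mapsto X-\mathcal J_1^{-1}\mathcal R(X;\mathcal D)$ is a contraction of a ball of radius $C\omega$ about $(P,Z)$. Its fixed point solves (2). It satisfies Assumption 2(a) with constant $C$, by (F1). Its Jacobians differ from those in Step 3 by at most $C\omega$, uniformly in $d$, which gives Assumption 2(b). Lemma 2 with $\eta=0$ shows that it is an equilibrium. ∎

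### Proof of Proposition 3

Here $S=2I-\Omega$, $\|S\|=2$, $\sigma\le2$ and $P=(I-\Omega)/2$. By averaging over permutations, some nearest diagonal matrix to $P$ is a multiple of $I$. Since $P$ has eigenvalues $0$ and $1/2$, its distance from the diagonal matrices is $1/4$.

*Part 1.* The objective is strictly convex and invariant under permutations of the agents. So all off-diagonal entries of its minimizer are equal. If they vanish, Lemma 4 gives gap at least $1/32$.

*Part 2.* The off-diagonal part of $\hat P$ has at most $N^2/16$ nonzero entries, each of modulus at most $1/(2N)$. Its Frobenius norm is at most $1/8$. Thus $\|\hat P-P\|\ge1/8$, and Lemma 4 applies.

*Part 3.* We have $\|\hat P-P\|=\|W/k-\Omega\|/2\le3/(2\sqrt k)$. Lemma 4 gives gap at most $9/k$. ∎

### Proof of Proposition 4

Let $h$ be the largest integer strictly below $\frac w2\log\frac1{16w^3\varepsilon}$. Since $16e^2<120$, we have $h\ge1$.

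The agents are the pairs $(p,z)$ with layer $p\in\{0,\dots,2h\}$ and $z\in\{0,1\}^{2h}$. For $p\ge1$, set

$$V_{(p,z),(p-1,z')}=(-1)^{z_pz'_p}/\sqrt2$$

when $z'$ agrees with $z$ outside coordinate $p$. All other entries of $V$ are zero. Each map from one layer to the next is orthogonal, so $\|V\|=1$.

Consider the one-stage game with $x_2=x_1+u$ and costs

$$J^i=(u^i)^2+w\big((I-V)x_2\big)_i^2.$$

With entrywise absolute values, $\sum_i|Q^i_2|=w|I-V|^\top|I-V|$. This symmetric matrix has row sums at most $w(1+\sqrt2)^2<6w$. Divide it by $6w$ and increase the diagonal to obtain an interaction graph $\Omega$. Assumption 1 holds with $L=6w$.

We have $S=(1+w)I-wV$, so $\|S^{-1}\|\le1$ and $\sigma=1+w$. Lemma 4 gives regularity with $\kappa=5+24w\le29w$. Put $\rho=w/(1+w)\ge e^{-1/w}$. Then

$$P=I-\frac1{1+w}\sum_{r\ge0}\rho^rV^r.$$

Fix an agent in a layer $p\ge h$. Its row of $P$ has $2^h$ entries in layer $p-h$, each of modulus $\rho^h2^{-h/2}/(1+w)$. If it observes at most $2^{h-1}$ others, at least half of these entries lie outside $\mathcal E$. Then $\operatorname{dist}_{\mathcal E}(P)^2\ge\rho^{2h}/(2(1+w)^2)$, and Lemma 4 gives

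$$\operatorname{gap}_{\mathcal E}\ge\frac{\rho^{2h}}{2(1+w)^3}\ge\frac{e^{-2h/w}}{16w^3}>\varepsilon.$$

So in an $\varepsilon$-equilibrium, every agent in layers $h,\dots,2h$ observes more than $2^{h-1}$ others. These are more than half of all agents. Finally, the choice of $h$ and the inequality $(\log2)/2>1/3$ give $2^{h-1}\ge\frac14(16w^3\varepsilon)^{-w/3}$. ∎
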